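# A Toll on Optimism: Exploiting Patient Q-learning Algorithms with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a Q-learning algorithm that has learned to collude can be exploited while it continues to learn. We study the limit of patient firms, for Q-tables whose entries differ by a bounded amount. For small learning rates and vanishing exploration, we determine the algorithm's play against any fixed rule that keeps its states connected and offers less profit than its table anticipates. Play follows the central path of the linear program for the best response. From this law we derive a pricing rule that needs no access to the table. In the standard logit market with fifteen prices, the rule earns more than a firm's share of monopoly profit against every such learner that has memory and anticipates at least the Nash profit. These learners are therefore not in equilibrium, whichever punishments their tables contain. A similar result holds for every fixed learning rate in $(0,1)$, with memory one, deterministic demand, no exploration, and a rival who knows the table.

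JEL-codes: C63, C73, L13, L41. Keywords: collusion, Q-learning, pricing, central path

## 1 Introduction

Concern about algorithmic collusion rests largely on the simulations of Calvano et al. (2020). In these, Q-learning algorithms that remember past prices come to charge high prices and appear to punish price cuts. Den Boer, Meylahn and Schinkel (2022) object that firms choose algorithms, so that stability should be tested against other algorithms and measured in discounted profit. They show by simulation that Exp3 outperforms Q-learning. In their comparison, however, the Q-learner is still pricing mostly at random. They also suggest, without proof, that a trained Q-learner could be exploited. This leaves open the case that matters most. Suppose that training has succeeded, and that the Q-table encodes a collusive equilibrium with effective punishments. Would a rational competitor go along with it?

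In this paper we show that, for patient firms and a broad class of tables, it would not. A Q-learner does not discard an optimistic entry of its table without using that entry. A competitor can exploit this by making most of the table accessible only to a learner that first submits to being undercut for a long time. The learner pays this toll again and again. Memory, which makes punishments possible, also supplies the large number of entries that the competitor needs.

All our results concern the limit in which the firms' discount factor tends to one.

Theorem 1 gives the exact limiting play against a fixed rule. It assumes a small learning rate, vanishing exploration, a table of bounded spread, and a rule that keeps the learner's states connected and offers less than the table anticipates. Demand may be random. The learner then behaves as if it maximized profit plus a logarithmic bonus for the use of each entry, with a weight that the theorem identifies.

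Theorem 2 constructs the *toll rule*. Consider such a learner with $m$ prices and memory $k$ that discounts as the firms do. Suppose that the rival has a price that keeps the learner's profit below what it anticipates. The rule then holds play at any chosen pair of other prices that also disappoints the learner, except for a fraction $O(m^{-k})$ of the time. In the baseline market of Calvano et al. (2020), it earns more than $0.378$ per period against learners that anticipate at least the Nash profit. A perfect cartel earns $0.3375$ per firm.

Theorem 3 treats an arbitrary fixed learning rate in $(0,1)$. It requires memory one, deterministic demand, no exploration, and a rival who knows the table.

Other papers study related questions. Equilibrium between learning algorithms was formalized by Brafman and Tennenholtz (2004), and Bajaj et al. (2024) show that fictitious play and regret matching can fail it. Brafman and Tennenholtz (1996) experiment with teaching Q-learners. Closest to us, Arslantas, Yuceel and Sayin (2024) treat the manipulation of stateless Q-learners as a control problem, which they solve approximately. Luo, Schoepflin and Wang (2026) find collusive equilibria in simulated games between finitely many pretrained algorithms, while de Moraes and De-Losso (2026) question the deterrence provided by frozen Q-learning strategies. Press and Dyson (2012) extort opponents who best-respond, and Deng, Schneider and Sivan (2019) exploit mean-based learners. Our rule works on a learner that has not yet found its best response.

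Several ingredients have precedents. With one state, Theorem 1 gives frequencies inversely proportional to shortfalls, as in Gilboa and Schmeidler (1997). Fluid limits of Q-learning are used by Banchio and Mantegazza (2022). Our monotone comparison tables resemble the consistent values of Koenig and Simmons (1993), and the toll rule recalls the traps for curious agents in Burda et al. (2019). To our knowledge, the link with the central path and the resulting bounds are new.

Section 2 sets out the model, and Section 3 derives the law of play. Section 4 introduces the toll rule, and Section 5 considers fixed learning rates. Section 6 concludes. Proofs are in the appendix.

## 2 Model and algorithm

Two firms, the *learner* and the *rival*, set prices simultaneously in periods $t=0,1,\dots$. Each has $m$ feasible prices. If the learner charges $a$ and the rival $b$, their expected profits are $r(a,b)$ and $u(a,b)$. Realized profits are bounded, and their distribution given the past depends only on the current prices.

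### 2.1 Description of the algorithm

The learner's state $s_t$ consists of the last $k\ge1$ price pairs. A pair $(s,a)$ is called a *cell*, and the learner stores an entry $Q(s,a)$ for each cell. With probability $\epsilon_t$ it charges a uniformly random price. Otherwise it charges a *greedy* price, which maximizes $Q(s_t,\cdot)$, with ties broken in a fixed order. After charging $a_t$ and earning $R_t$, it updates one entry:

$$Q(s_t,a_t)\leftarrow(1-\alpha)Q(s_t,a_t)+\alpha\Big[R_t+\gamma\max_a Q(s_{t+1},a)\Big].$$

Here $\alpha$ is the learning rate and $\gamma$ is the algorithm's discount factor. The table $Q_0$ at time zero may be the result of earlier training. The *spread* $\operatorname{sp}Q$ is the difference between the largest and the smallest entry. The *level* $(1-\gamma)\max Q$ is the profit per period that the table anticipates.

### 2.2 Market environment

Our theorems hold for general profit functions. For numbers we use the *baseline market* of Calvano et al. (2020), in which

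$$r(a,b)=u(b,a)=\frac{(a-1)e^{4(2-a)}}{1+e^{4(2-a)}+e^{4(2-b)}}.$$

The feasible prices $p_0,\dots,p_{14}$ are equally spaced from $1.4277$ to $1.9702$. The Nash profit is $0.2229$, and joint profit is at most $2\times0.3375$.

### 2.3 Performance metric

The firms have discount factor $\delta$, and we write $N=1/(1-\delta)$. A firm's *payoff* is its expected discounted profit multiplied by $1-\delta$. Likewise, the *discounted frequency* of an event is $(1-\delta)\sum_t\delta^t\,\mathbb P(\text{event at }t)$. The parameters of the algorithm may depend on $\delta$. In Sections 3 and 4 we assume the following.

**Assumption 1.** As $\delta\to1$:

- (a) $\alpha\log N\to0$ and $\alpha N\to\infty$;
- (b) $(1-\gamma)\alpha N\to\theta\in[0,\infty)$;
- (c) $\sup_t\epsilon_t\to0$;
- (d) $\operatorname{sp}Q_0$ stays bounded, and the initial level converges to a number $L$.

Part (a) says that the learning rate is small, but large enough for learning to matter within the firms' horizon. Parts (a) and (b) imply $\gamma\to1$. The usual choice $\gamma=\delta$ gives $\theta=0$.

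Part (d) covers collusion with temporary punishments. Take any pair of memory-$k$ strategies under which play from every state ends up in the same cycle. The learner's exact action values then have bounded spread, and $L$ is its average profit on the cycle. Win-Stay-Lose-Shift is an example, and so is every stick-and-carrot scheme that always returns to the same cooperative prices.

## 3 Dynamics of Q-learning against a fixed rule

### 3.1 Flows and the central path

A *rule* assigns to each state a probability distribution for the rival's price. It is *connected on* a set of states $S$ if play cannot leave $S$ and the learner can reach every state of $S$ from every other with positive probability. The learner then faces a Markov decision problem with $n=m|S|$ cells, expected profits $r(s,a)$ and transition probabilities $P(s'|s,a)$. We write $P\phi(s,a)=\sum_{s'}P(s'|s,a)\phi(s')$.

A *flow* is a nonnegative function $x$ on the cells such that

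$$\sum_{s,a}x(s,a)\big[\phi(s)-P\phi(s,a)\big]=0\qquad\text{for all }\phi:S\to\mathbb R.\tag{1}$$

Flows of mass one are the feasible long-run frequencies of the cells. The best long-run profit $g$ is the maximum of $\sum fr$ over flows $f$ of mass one.

For $\ell>g$, let $x_\ell$ be the positive flow that maximizes

$$\sum_{s,a}x(s,a)\,[r(s,a)-\ell]+\sum_{s,a}\log x(s,a).$$

Uniformly random pricing gives a positive flow, and the first sum is at most $-(\ell-g)\sum x$. So the maximizer exists. It is unique by strict concavity, and smooth in $\ell$ by the implicit function theorem. Define

$$G_v(s,a)=\ell-r(s,a)+v(s)-Pv(s,a).$$

The first-order conditions state that a positive flow equals $x_\ell$ if and only if it equals $1/G_v$ for some $v$. We denote this $v$ by $v_\ell$. By connectedness it is unique up to a constant. Together with (1), the conditions give

$$\sum_{s,a}x_\ell(s,a)\,[\ell-r(s,a)]=n.\tag{2}$$

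Put $\sigma(\ell)=1/\sum x_\ell$ and $f_\ell=\sigma(\ell)x_\ell$. Then $f_\ell$ maximizes $\sum fr+\sigma(\ell)\sum\log f$ over flows of mass one. The curve $\ell\mapsto f_\ell$ is thus the *central path* of the linear program that defines $g$ (see Boyd and Vandenberghe, 2004, Chapter 11). If $f^*$ solves that program, then $\ell-g=\sum f^*/x_\ell\ge\sigma(\ell)$.

### 3.2 Q-learning follows the central path

Let $\ell(\tau)$ solve

$$\ell'(\tau)=-\theta\,\sigma(\ell(\tau)),\qquad\ell(0)=L>g.\tag{3}$$

Since $\sigma(\ell)\le\ell-g$, the solution stays above $g$. The following theorem is proved in Appendix A.

**Theorem 1.** *Let the rival use a rule that is connected on $S$, and let play start in $S$. If Assumption 1 holds with $L>g$, then the discounted frequency of each cell $(s,a)$ with $s\in S$ converges to*

$$\int_0^\infty e^{-\tau}f_{\ell(\tau)}(s,a)\,d\tau .$$

*In particular, it converges to $f_L(s,a)$ if $\gamma=\delta$.*

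The intuition is as follows. No policy delivers the anticipated profit, so the table must be written down. An entry that lags behind becomes greedy, so all entries fall at the same speed. One use of a cell lowers its entry by about $\alpha G_v$ on average. Each cell must therefore be used with frequency proportional to $1/G_v$. The limit depends on the initial table only through $L$. Whatever strategy the table encoded is erased in a negligible part of the horizon.

## 4 Q-learning with memory is outperformed by a toll rule

### 4.1 The toll rule

Let $m\ge4$. Fix a price $a^\circ$ for the learner and three distinct prices $b^\circ,b^*,b_0$ for the rival. The pair $(a^\circ,b^\circ)$ is the *toll*, $b^*$ signals admission, and $b_0$ is a low price. The rival's other $m-3$ prices are *decoys*. Let $s^\circ$ be the state that consists of $k$ copies of the toll.

Fix $q\in(0,1)$. The rival charges $b_0$ in the first $k$ periods. After that it applies the first clause that fits the state.

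1. If the state contains the pair $(a^\circ,b^*)$, charge a uniformly random decoy.
2. If the state contains a decoy price of the rival, charge $b_0$.
3. If the latest pair is the toll, charge $b^\circ$. In state $s^\circ$, charge $b^*$ instead with probability $q^2$.
4. Otherwise charge $b^\circ$ with probability $q$, and $b_0$ with probability $1-q$.

The rule looks only at past prices. Write $r^\circ=r(a^\circ,b^\circ)$ and $r_0=\max_a r(a,b_0)$.

**Theorem 2.** *Let Assumption 1 hold with $L>\max\{r^\circ,r_0\}$, and suppose that $\theta=0$ or $r^\circ>r_0$. Put*

$$\zeta=\Big(\frac{3}{m-3}\Big)^{k}\,\frac{L-r^\circ}{L-r_0}.$$

*For every $\eta>0$ and all sufficiently small $q$, the following holds in the limit $\delta\to1$. The toll has discounted frequency at least $1/(1+\zeta)-\eta$. The periods in which neither the toll nor $b_0$ is charged have discounted frequency at most $\eta$.*

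The proof is in Appendix B. By (2), every cell contributes one unit to the learner's total shortfall from its level. Of the order of $m^{2k+1}$ cells lie behind the toll, against $m^{k+1}$ elsewhere. Visits to the former are brief, so their shortfall is incurred almost entirely while paying the toll.

If $\theta=0$, the rival may choose any toll with $r^\circ<L$, even one that gives the learner less than its security level. If $r^\circ>r_0$, then $\zeta\le(3/(m-3))^k$ for every $L$, and the bound holds for every finite $\theta$.

### 4.2 Collusive Q-learners are not in equilibrium

**Corollary 1.** *In the baseline market, let the learner have any memory $k\ge1$ and satisfy Assumption 1 with $L\ge0.22$. For $\delta$ close to one, a toll rule gives the rival a payoff above $0.378$ and leaves the learner less than $0.22$. If both firms use such learners, one of them gains more than $0.04$ by switching to a toll rule.*

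*Proof.* Take $a^\circ=p_{14}$, $b^\circ=p_8$, $b_0=p_0$, and any other price for $b^*$. To four decimals,

$$u(a^\circ,b^\circ)=0.4228,\quad r^\circ=0.2194,\quad \min_a u(a,b_0)=0.2035,\quad r_0=0.2041.$$

So $r^\circ>r_0$ and $\zeta\le1/4$. Up to an error that vanishes with $\eta$, the rival earns at least $0.8\times0.4228+0.2\times0.2035>0.3789$, and the learner earns at most $r^\circ$. When two learners meet, at least one of them earns no more than $0.3375$. ∎

The gain exceeds a third of the difference between cartel profit and Nash profit. It is available even if the two initial tables encode a subgame perfect collusive equilibrium with temporary punishments.

### 4.3 Other fixed rules do not improve the order

**Proposition 1.** *In the setting of Theorem 1, let $\theta=0$. Let $\bar r$ be the learner's limiting payoff and $K=\max_{a,b}|L-r(a,b)|$. Then each of the learner's prices has limiting discounted frequency at least*

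$$\frac{L-\bar r}{(k+1)K\,m^{k+1}}.$$

The proof is in Appendix C. Fix $k$, and consider rules that keep $L-\bar r$ bounded away from zero. Under any of them, a fixed proportion of the learner's prices is charged a fraction of at least order $m^{-k}$ of the time. The order in Theorem 2 is therefore optimal among such rules.

## 5 A fixed learning rate does not protect the learner

With a fixed learning rate, a single update can move an entry a long way, and the averaging behind Theorem 1 fails. A rival who knows the table can still collect the toll, by timing each admission.

Fix $a^\circ$ and three distinct prices $b_0,b_1,b_2$ of the rival. Put

$$c_0=L-\max\{r_0,\,r(a^\circ,b_1),\,r(a^\circ,b_2)\},\qquad c_1=L-\min_{j=1,2}r(a^\circ,b_j),$$

$$\bar u=\min_{j=1,2}u(a^\circ,b_j),\qquad\underline u=\min_a u(a,b_0).$$

**Theorem 3.** *Let $k=1$, $m\ge6$, $\gamma=\delta$ and $\epsilon_t=0$, let $\alpha\in(0,1)$ be fixed, and let demand be deterministic. Suppose that all initial entries equal $LN+o(N)$, that $c_0>0$ and that $\bar u\ge\underline u$. Then for every $z\in(0,1]$, a rival who knows the algorithm and its table has policies whose payoffs have limit inferior at least*

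$$\underline u+(\bar u-\underline u)\,e^{-z}\big(1-e^{-z(m-5)c_0/c_1}\big).$$

The proof is in Appendix D. The bound does not depend on $\alpha$. If $c_0/c_1$ stays bounded away from zero as the grid is refined, a choice of $z$ of order $(\log m)/m$ gives $\bar u-O((\log m)/m)$.

In the baseline market, take $a^\circ=p_{14}$, $(b_0,b_1,b_2)=(p_0,p_6,p_7)$ and $z=0.3$. Then $\bar u=0.4267$, and the learner's profits at the two tolls are $0.1816$ and $0.2002$. For every $L\ge0.25$ we have $c_0/c_1>0.67$, and the bound exceeds $0.346$. This is again more than a firm earns in a perfect cartel.

## 6 Concluding remarks

A common test for algorithmic collusion freezes the learned strategies and checks whether a price cut is punished. Our results show that passing this test need not make collusion stable. A table may encode a perfect reward-punishment scheme while the algorithm that keeps updating it is far from equilibrium. For the learners covered here, this proves the contention of den Boer, Meylahn and Schinkel (2022) in the case of a trained algorithm. It also shows that longer memory strengthens the rival's guarantee when $m>6$.

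The results have limits. They are asymptotic, and we make no claim for $\delta=0.95$. They do not cover a firm that stops learning, or the game with two prices. Nor do they cover tables whose spread is of order $N$, such as the values of Grim Trigger or the initial table of Calvano et al. (2020). Whether a rule that ignores the table works for every fixed learning rate remains open.

# Appendix

## A Proof of Theorem 1

All tables are restricted to $S$. A *fluid solution at level $\ell$* consists of an absolutely continuous table $y_t$, with row maxima $v_t(s)=\max_a y_t(s,a)$, and measurable flows $f_t$ of mass one. For almost every $t$, the flow $f_t$ must be supported on greedy cells and satisfy

$$\dot y_t(s,a)=f_t(s,a)\,\big[r(s,a)-\ell+Pv_t(s,a)-y_t(s,a)\big].\tag{4}$$

We identify a function of the state with the table that is constant in each row.

**Lemma 1.** *Let $I\subset(g,\infty)$ be a compact interval and $D>0$. Uniformly over $\ell\in I$ and over fluid solutions with $\operatorname{sp}y_0\le D$, the spread of $y_t$ is bounded, and as $t\to\infty$,*

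$$\operatorname{sp}(y_t-v_\ell)\to0,\qquad\int_t^{t+1}f_\tau\,d\tau-f_\ell\to0,\qquad\max y_{t+1}-\max y_t+\sigma(\ell)\to0 .$$

*Proof.* All constants below are uniform in this sense.

*Step 1: a lower envelope.* Choose the additive constant in $v_\ell$ so that $\max v_\ell=\min y_0$. Define the nonincreasing function

$$w_t(s)=\min\Big\{v_\ell(s),\ \min_{\tau\le t}v_\tau(s)\Big\}.$$

We claim that, for all cells and times,

$$y_t(s,a)\ge w_t(s),\qquad y_t(s,a)\ge r(s,a)-\ell+Pw_t(s,a).\tag{5}$$

Both inequalities hold at time zero, the second because $G_{v_\ell}>0$. Both right-hand sides are nonincreasing. If the first inequality is violated, the cell is not greedy and its entry is constant. If the second is violated, (4) gives $\dot y_t(s,a)\ge0$. So neither violation can arise.

The second inequality at times $\tau\le t$, together with $G_{v_\ell}>0$, yields

$$w_t(s)\ge r(s,a)-\ell+Pw_t(s,a)\qquad\text{for all }(s,a).\tag{6}$$

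By connectedness, some policy reaches a maximizer of $w_t$ in bounded expected time. Iterating (6) along this policy shows that $\operatorname{sp}w_t$ is bounded.

*Step 2: the table approaches its envelope.* Let $e_t(s,a)=y_t(s,a)-w_t(s)\ge0$ and $E_t=\max e_t$. Where $e_t(s,a)>0$, the value $w_t(s)$ is locally constant, and (4) and (6) give

$$\dot e_t(s,a)\le f_t(s,a)\,[E_t-e_t(s,a)]\le E_t-e_t(s,a).$$

On the set where $e_t(s,a)=0$, its derivative is zero almost everywhere. Hence $E_t$ is nonincreasing, and $\operatorname{sp}y_t$ is bounded.

By (1) and (4), the sum of all entries has derivative $\sum f_tr-\ell\le g-\min I<0$. Since the spread and $E_t$ are bounded, there is a $T_0$ such that

$$\max y_{t+T_0}\le\min w_t-1\qquad\text{for all }t.$$

Thus each $w(s)$ decreases during $[t,t+T_0]$. At a time when it does, all entries in row $s$ have $e=0$. The differential inequality then gives $E_{t+T_0}\le(1-e^{-T_0})E_t$. So $E_t\to0$ uniformly.

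*Step 3: passage to a limit.* Take any sequence of solutions and times $t_j\to\infty$. Shift time by $t_j$, and subtract $\max y_{t_j}$ from all entries. The tables are uniformly Lipschitz. Along a subsequence, the levels converge, the tables converge locally uniformly, and the flows converge weakly. The limit is a fluid solution on the whole real line. In particular, the support condition survives, because it can be written as $\int\sum f_t(v_t-y_t)\,dt=0$.

It suffices to show that every such limit has $f_t=f_\ell$ almost everywhere and $y_t=v_\ell-\sigma(\ell)t+\text{constant}$.

By Step 2, the limit has $y_t=v_t$, and $v_t$ is nonincreasing and has bounded spread. Each $v_t(s)$ falls by at least one in every interval of length $T_0$. Write $G_t=G_{v_t}$, which is nonnegative by (6), and $\nu_t(s)=-\dot v_t(s)\ge0$. For almost every $t$, equation (4) reads

$$\nu_t(s)=f_t(s,a)\,G_t(s,a)\qquad\text{for all }(s,a).\tag{7}$$

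It follows that $\dot G_t=-\nu_t+P\nu_t\ge-G_t$. By (7), each $G(s,a)$ is at least $1/T_0$ somewhere in $[t-T_0,t]$. Therefore $G_t\ge e^{-T_0}/T_0$. Also, $G_t$ is bounded above.

So by (7), the cells in any one row carry comparable flow. By (1) and connectedness, all $f_t(s,a)$ and $\nu_t(s)$ are then bounded away from zero.

*Step 4: a barrier function.* For $v$ with $G_v>0$, let $\Lambda(v)=-\sum\log G_v$. By (1) and (2),

$$\Lambda(v)-\Lambda(v_\ell)=-\sum\log(x_\ell G_v)\ge\sum(1-x_\ell G_v)=0,$$

with equality only if $G_v=1/x_\ell$.

Draw $(s,a)$ from $f_t$ and $s'$ from $P(\cdot|s,a)$, and put $\xi=\nu_t(s')/\nu_t(s)$. By (1), $\mathbb E\log\xi=0$. Using (7),

$$\frac{d}{dt}\Lambda(v_t)=\sum\frac{\nu_t-P\nu_t}{G_t}=1-\mathbb E\xi=-\mathbb E[\xi-1-\log\xi]\le0 .$$

Since $\Lambda(v_t)$ is bounded, this derivative tends to zero along some sequence of times tending to $-\infty$. Along that sequence, $\xi\to1$ for every possible transition. By connectedness, every limit point of $\nu_t$ is constant across states. By (7), the corresponding limit point of $1/G_t$ is a positive flow, and so it equals $x_\ell$.

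Thus $\Lambda(v_t)$ is nonincreasing and tends to its minimum as $t\to-\infty$. It therefore equals its minimum at all times, and $v_t-v_\ell$ is constant across states. Finally, (7) gives $f_t=f_\ell$ and $\nu_t=\sigma(\ell)$. ∎

We now return to the algorithm. Fix $H>0$ and a small $\eta>0$. Choose a compact interval $I\subset(g,\infty)$ that contains $\ell([0,H])$ in its interior. Choose $D$ larger than both the initial spreads and $1+\max_{\ell\in I}\operatorname{sp}v_\ell$. By Lemma 1 there is a $T$ such that all fluid solutions with $\ell\in I$ and $\operatorname{sp}y_0\le D$ satisfy

$$\operatorname{sp}y_T\le D-\tfrac12,\qquad\Big\|\frac1T\int_0^Tf_t\,dt-f_\ell\Big\|\le\eta,\qquad\Big|\frac{\max y_T-\max y_0}{T}+\sigma(\ell)\Big|\le\eta.\tag{8}$$

Divide time into windows of $\lceil T/\alpha\rceil$ periods. Call a window *regular* if it starts with spread at most $D$ and with level in $I$. Each update moves an entry towards a target that lies within $O(1)$ of the range of the table. So the range expands by $O(\alpha)$ per period. In a regular window the spread therefore stays bounded, and the level changes by $o(1)$.

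Within such a window, consider the partial sums of the following quantities, each centered at its conditional mean and multiplied by $\alpha$:

- for each cell, the update target $R_t+\gamma\max_aQ(s_{t+1},a)$ in periods when that cell is used;
- for each state, the indicator that it is the next state;
- the indicator of exploration.

For the first two, we condition on the current cell as well as the past. These sums are martingales with increments $O(\alpha)$. By the Azuma–Hoeffding inequality, the probability that one of them exceeds a fixed positive number in the window is $O(e^{-c/\alpha})$ for some $c>0$. Since $\alpha\log N\to0$, there are numbers $\eta_N\to0$ with the following property. With probability tending to one, all these martingales stay within $\eta_N$ in all regular windows that start before $HN$. We work on this event.

Take any sequence of regular windows as $\delta\to1$. Multiply time and the cumulative cell counts by $\alpha$, and subtract the initial maximum from the table. By the Arzelà–Ascoli theorem, a subsequence converges uniformly. Let $f_t$ be the derivative of the limiting counts. The second family of martingales shows that $f_t$ is a flow. The third, with Assumption 1(c), shows that it is supported on greedy cells. The first, with $\gamma\to1$, gives (4) at the limiting initial level. The limit is thus a fluid solution.

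It follows that, for $\delta$ close to one, every regular window satisfies (8) with $D$ and $2\eta$ in place of $D-\frac12$ and $\eta$. A window that starts at level $\ell$ then changes the level by $-(1-\gamma)T[\sigma(\ell)+O(\eta)]$, and it lasts a fraction $(1+o(1))T/(\alpha N)$ of $N$. By Assumption 1(b), this is an Euler scheme for (3). By Gronwall's inequality, the level at time $t\le HN$ stays within $O(\eta)+o(1)$ of $\ell(t/N)$, with a constant independent of $\eta$. For small $\eta$, all windows are therefore regular, by induction.

The cell frequencies in the window at time $t$ are consequently within $O(\eta)+o(1)$ of $f_{\ell(t/N)}$. Sum over windows with the discount weights, and let $\delta\to1$, then $\eta\to0$, then $H\to\infty$. This proves the theorem. ∎

## B Proof of Theorem 2

In this proof, $C$ denotes constants that do not depend on $q$ or on $\ell\in(g,L]$.

Let $S$ be the set of states reachable from $s^\circ$. A learner that always charges $a^\circ$ reaches $s^\circ$ from any state in expected time at most $3k+1/q$. So the rule is connected on $S$. The set $S$ contains all states in which the rival's last $k$ prices are $b_0$. Hence play is in $S$ after the first $k$ periods, which do not affect the limit.

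Divide the cells into three classes:

- $\mathsf T$ consists of the single cell $(s^\circ,a^\circ)$;
- $\mathsf R$ consists of the cells whose state falls under clause 1 or 2;
- $\mathsf O$ consists of the remaining cells.

The states of $\mathsf R$ are entered only from $\mathsf T$, with probability $q^2$, and are left after exactly $2k$ periods. They include all $(m(m-3))^k$ states in which the rival's prices are decoys. In the other states, the rival's prices lie in $\{b^\circ,b^*,b_0\}$. The numbers of cells therefore satisfy

$$\frac{n_{\mathsf O}}{n_{\mathsf R}}\le\omega:=\Big(\frac3{m-3}\Big)^k .$$

For any flow $x$, write $x_{\mathsf T},x_{\mathsf R},x_{\mathsf O}$ for the masses of the three classes. Then $x_{\mathsf R}=2kq^2x_{\mathsf T}$. A run of states under clause 3 can only be entered from clause 4, with probability at most $q$. Such a run uses at most $k$ cells of $\mathsf O$. Within $\mathsf O$, the mass on which the rival does not charge $b_0$ is therefore at most $(k+1)q\,x_{\mathsf O}$.

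Hence, under every flow of mass one, the periods with neither the toll nor $b_0$ have frequency at most $Cq$. It follows that $g\le\max\{r^\circ,r_0\}+Cq<L$ for small $q$. So Theorem 1 applies, and the second claim of Theorem 2 follows. A learner that always charges $a^\circ$ spends a fraction $1-O(q)$ of the time in $\mathsf T$, so also $g\ge r^\circ-Cq$.

Now let $x=x_\ell$ and $v=v_\ell$, normalized so that $v(s^\circ)=0$. Iterating $G_v>0$ along the policy that always charges $a^\circ$ gives $v\ge-C/q$. Apply (1) to the function $\phi$ that is zero on the states of $\mathsf R$ and equals $v$ elsewhere. The three classes contribute as follows.

- The cell $\mathsf T$ contributes zero, since it leads only to $s^\circ$ or into $\mathsf R$.
- The cells of $\mathsf R$ contribute only on exit. The exits have mass $q^2x_{\mathsf T}$, so the contribution is at most $Cq\,x_{\mathsf T}$.
- The cells of $\mathsf O$ never lead into $\mathsf R$. Each contributes $x(v-Pv)=1-x(\ell-r)$.

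We obtain

$$\sum_{\mathsf O}x(\ell-r)\le n_{\mathsf O}+Cq\,x_{\mathsf T}.\tag{9}$$

Subtracting (9) from (2), and using $x_{\mathsf R}=2kq^2x_{\mathsf T}$, gives

$$(\ell-r^\circ+Cq)\,x_{\mathsf T}\ge n_{\mathsf R}.$$

The left-hand side of (9) is at least $(\ell-r_0-Cq)\,x_{\mathsf O}$. Therefore

$$\frac{x_{\mathsf O}}{x_{\mathsf T}}\le\frac{\omega(\ell-r^\circ+Cq)+Cq}{\ell-r_0-Cq},\tag{10}$$

provided that the denominator is positive.

If $\theta=0$, only $\ell=L$ occurs in Theorem 1. If $r^\circ>r_0$, the levels that occur lie in $[r^\circ-Cq,L]$, and $(\ell-r^\circ)/(\ell-r_0)$ increases on this interval. In both cases, for small $q$, the denominator in (10) is bounded away from zero, and $x_{\mathsf O}/x_{\mathsf T}\le\zeta+O(q)$ uniformly. So $f_{\ell(\tau)}$ gives $\mathsf T$ a mass of at least $1/(1+\zeta)-O(q)$ for all $\tau$. In $\mathsf T$ the toll is charged with probability $1-q^2$. Theorem 1 completes the proof. ∎

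## C Proof of Proposition 1

Let $x=x_L$ and $v=v_L$. Every word $\mathbf a$ of $k$ prices occurs as the learner's price history in some state of $S$. Among these states, let $s_{\mathbf a}$ minimize $v$, and put $\phi(\mathbf a)=v(s_{\mathbf a})$. If charging $a$ turns the word $\mathbf a$ into $\mathbf a'$, then

$$0<G_v(s_{\mathbf a},a)\le K+\phi(\mathbf a)-\phi(\mathbf a').$$

So $\phi$ increases by at most $K$ in one step. Any word can be reached from any other in $k$ steps, and hence $\operatorname{sp}\phi\le kK$. It follows that $x(s_{\mathbf a},a)\ge1/((k+1)K)$ for all $\mathbf a$ and $a$.

The price $a$ thus has mass at least $m^k/((k+1)K)$ under $x$. By (2), the total mass is $n/(L-\bar r)\le m^{2k+1}/(L-\bar r)$. Dividing gives the bound. ∎

## D Proof of Theorem 3

Write $y=Q-LN$ and $\rho=r-L$, and let $v$ denote the row maxima of $y$. If prices $(a,b)$ are charged in state $s$, the update is

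$$y(s,a)\leftarrow(1-\alpha)y(s,a)+\alpha\,[\rho(a,b)+\delta v(a,b)].$$

The rival can predict $a$, so it can send the learner to any state $(a,\cdot)$. Define $\chi\in(0,c_0)$ by

$$z=\frac{m(m+1)\chi}{\alpha(1-\alpha)(c_0-\chi)},$$

and put $X=\chi N$. In the construction below, all entries stay between $-X-o(N)$ and $o(N)$.

Let $s_j=(a^\circ,b_j)$ for $j=1,2$, and define the blocks

$$\mathcal C=\{(a,b_0):a\ne a^\circ\}\cup\{s_1,s_2\},\qquad\mathcal C'=\mathcal C\setminus\{s_1\}.$$

**Lemma 2.** *Suppose that the current state lies in a block $\mathcal B\in\{\mathcal C,\mathcal C'\}$ whose entries lie in $[M-E,M]$, where $E=o(N)$ and $-X-o(N)\le M\le o(N)$. The rival can keep play in $\mathcal B$ in such a way that the entries lie in $[M_t-E-O(1),M_t]$, where $M_0=M$ and $M_t$ is nonincreasing with bounded steps. As long as $M_t\ge-X-o(N)$,*

$$t\,\alpha(1-\alpha)(c_0-\chi-o(1))\le m|\mathcal B|\,(M-M_t+E+O(1)).\tag{11}$$

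*Proof.* The rival keeps an auxiliary table $\bar y$ on $\mathcal B$, with row maxima $\bar v$ and all entries initially equal to $M$. When the learner is about to charge $a$, the rival picks the state $(a,b)\in\mathcal B$ that maximizes $\rho(a,b)+\delta\bar v(a,b)$. It then updates the same cell of $\bar y$ as the learner does, by the same formula.

Since $\rho\le-c_0<(1-\delta)M$ on $\mathcal B$, we initially have

$$\bar y(s,a)\ge\rho(a,b)+\delta\bar v(a,b)\qquad\text{for all }s\in\mathcal B,\ (a,b)\in\mathcal B.$$

By induction, this inequality persists and $\bar y$ is nonincreasing. With $M_t=\max\bar y$, the inequality gives first $\bar v\ge M_t-O(1)$ and then $\bar y\ge M_t-O(1)$. Applying the same update to both tables preserves $\bar y-E\le y\le\bar y$. This proves the first claim.

Let $\Phi$ be the sum of the entries of $y$ on $\mathcal B$, minus $\alpha$ times the value of $v$ at the current state. For a transition to $(a,b)$, put

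$$d=-\rho(a,b)+(1-\delta)v(a,b)\ge c_0-\chi-o(1).$$

If the state changes, $\Phi$ falls by exactly $\alpha d$. If it does not, the sum falls by $\alpha d$ and the row maximum falls by at most $\alpha d$, so $\Phi$ falls by at least $\alpha(1-\alpha)d$. Now $\Phi$ is a nonnegative combination of entries with total weight $m|\mathcal B|-\alpha$. This gives (11). ∎

We call this policy *lowering the block*. As long as some cell of the block remains unused, $M_t\ge M-E$. So by (11), any given cell is about to be used within $o(N)$ periods, during which the entries change by $o(N)$.

*First phase.* The rival enters $\mathcal C$ and lowers it until $M_t\le-X$. By (11), this takes at most $zN+o(N)$ periods. Apart from the first, each of them pays the rival at least $\underline u$.

Call $y+X$ the *height* of an entry. The entries of $\mathcal C$ now have height $o(N)$, and all others have height $X+o(N)$.

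*Second phase.* Choose a fourth price $b_3$, and let $h=(a^\circ,b_3)$. The *reservoir* consists of the $m(m-4)$ states in which the rival's price is not among $b_0,\dots,b_3$. Fix a small $\eta>0$.

Play proceeds in rounds. Each starts in $\mathcal C$, with all entries of $\mathcal C$ at height $o(N)$. Let $Y$ be the height of $v(h)$. If $Y<\eta X$, the phase ends. Otherwise the rival takes four steps.

1. Lower $\mathcal C$ until the cell $(s_1,a^\circ)$ is about to be used, and then send the learner to $h$. That entry rises to height $\alpha Y+o(N)$.
2. At $h$ the learner charges some price $a$. Send it to the reservoir state $(a,b)$ with the largest $v$, and from there into $\mathcal C'$.
3. Lower $\mathcal C'$ until the cell $(s_2,a^\circ)$ is about to be used, and then send the learner to $s_1$. That entry rises to height $\alpha^2Y+o(N)$.
4. Let $E=o(N)$ bound the absolute heights of the other entries of $\mathcal C$, and let $C$ be a constant that bounds the fall of an entry when the state repeats. Keep the learner at its current state $s_j$ as long as $(s_j,a^\circ)$ has height above $E+C$. Then send it to $s_{3-j}$ if $(s_{3-j},a^\circ)$ has height above $E+C$, and repeat. Otherwise end the round.

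Steps 1–3 take $o(N)$ periods. Throughout step 4, the entry for $a^\circ$ in the current state has height above $E$. So the learner charges $a^\circ$, and the rival earns at least $\bar u$. Step 4 ends, because the quantity $\Phi$ of Lemma 2 falls at a positive rate while the entries are bounded below. At its end, all entries of $\mathcal C$ again have height $o(N)$.

Each move between $s_1$ and $s_2$ raises the entry just used to $\alpha$ times the height of the other, up to $o(N)$. The successive stays therefore start at heights $\alpha Y,\alpha^2Y,\alpha^3Y,\dots$, each up to $o(N)$. Each period of a stay removes at most $\alpha(c_1+o(1))$. So step 4 lasts at least

$$\frac{Y}{(1-\alpha)c_1}-o(N)\tag{12}$$

periods.

Next consider the total height of the entries of $h$ and the reservoir. Let $Y'$ be the height of $v(a,b)$ in step 2. The entry at $h$ changes by $\alpha(Y'-Y)+O(1)$, and the reservoir entry changes by $-\alpha Y'+o(N)$. So the total falls by $\alpha Y+o(N)$ in each round. No height falls below $-o(N)$. The number of rounds is thus bounded independently of $\delta$, and the accumulated errors remain $o(N)$.

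Up to $o(N)$, reservoir entries never increase. The entry $(h,a)$ only moves towards the largest entry of the reservoir states $(a,\cdot)$. It therefore stays at least as high as all of those entries, again up to $o(N)$. When the phase ends, every reservoir entry consequently has height at most $\eta X+o(N)$. Hence

$$\sum_{\text{rounds}}\alpha Y\ge(1-\eta)\,m^2(m-4)X-o(N).$$

By (12) and the definition of $\chi$, the total time spent in step 4 is at least

$$(1-\eta)\,zN\,\frac{m(m-4)}{m+1}\cdot\frac{c_0-\chi}{c_1}-o(N).$$

Since $z\le1$, we have $c_0/(c_0-\chi)\le1+1/(4m(m+1))$. Moreover,

$$\frac{m(m-4)}{m+1}=m-5+\frac5{m+1}>(m-5)\Big(1+\frac1{4m(m+1)}\Big).$$

For small $\eta$ and $\delta$ close to one, the time spent in step 4 is therefore at least $zN(m-5)c_0/c_1$.

After the second phase, the rival charges $b_0$ forever. Apart from $o(N)$ periods, it thus always earns at least $\underline u$. It earns at least $\bar u$ throughout an interval of at least $zN(m-5)c_0/c_1$ periods that begins no later than $zN+o(N)$, again apart from $o(N)$ periods. Discounting gives the stated bound. ∎
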